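# Sharp damping exponent and minimal collapse mass for a controlled oxytaxis glioblastoma model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-dimensional Keller–Segel model for glioblastoma with chemotherapy and antiangiogenic controls introduced by Forero-Hernández, Guillén-González and Villamizar-Roa. It is known to be well posed when the oxygen-dependent logistic coefficient $\rho(\sigma)$ is bounded away from zero. We determine how far this hypothesis can be relaxed. Suppose that $\rho$ is positive, has a bounded continuous derivative, and satisfies $\rho(\sigma)=\sigma^{-\theta+o(1)}$ for large $\sigma$. If $\theta\le1$, all data and controls give global solutions, even when $\rho$ is integrable. If $\theta>1$ and the angiogenic supply rate $S_c$ exceeds the consumption rate $A_{ox}$, we construct data and an admissible therapy that produce finite-time blow-up. If $1<\theta\le2$ and $S_c\ge2A_{ox}$, the infimum of the masses that can collapse in the interior is exactly $4\pi\theta/(\theta-1)$, in the units in which the classical Keller–Segel mass is $8\pi$. The examples consist of rapidly rotating bubbles inside a diffuse cloud of cells.

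## 1. Introduction

Chemotaxis concentrates a cell population, and logistic competition opposes this concentration. In the planar Keller–Segel system without competition, the critical mass is $8\pi$ for radial solutions and $4\pi$ in general [7], and radial solutions that collapse a mass $8\pi$ exist [8]. Any constant quadratic damping prevents blow-up [2]. This fact underlies the optimal control of planar chemotaxis–growth models, where every admissible control must determine a state on the whole treatment interval.

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain. Forero-Hernández, Guillén-González and Villamizar-Roa [1] proposed the following model for a tumor density $u$ and an oxygen concentration $\sigma$:

$$
\begin{cases}
\partial_tu=D_u\Delta u-\chi\nabla\cdot(u\nabla\sigma)+\overbrace{\rho(\sigma)u(\alpha-u)}^{\text{logistic growth}}-\overbrace{\kappa\,\mathsf c\,u\sigma}^{\text{chemotherapy}},\\[2mm]
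\partial_t\sigma=D_\sigma\Delta\sigma+\gamma(\beta-\sigma)-\underbrace{\dfrac{A_{ox}u\sigma}{k_{ox}+\sigma}}_{\text{consumption}}+\underbrace{(1-\mathsf s)S_cu}_{\text{controlled supply}},\\[2mm]
\partial_{\mathbf n}u=\partial_{\mathbf n}\sigma=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0,\quad\sigma(0)=\sigma_0 .
\end{cases}\tag{1.1}
$$

All parameters are positive. The controls $\mathsf c,\mathsf s$ are measurable functions of $(x,t)$ with values in $[0,1]$. The data $u_0\in L^2(\Omega)$ and $\sigma_0\in H^1(\Omega)$ are nonnegative. Global well-posedness and the existence of optimal therapies are proved in [1, Theorems 1.2 and 1.3] under the hypothesis $\rho\ge\rho_{\min}>0$.

In this paper we assume only that

$$
\rho\in C^1[0,\infty),\quad\rho'\text{ is bounded},\quad\rho>0\text{ on }(0,\infty),\quad\liminf_{r\to0}\rho(r)/r^2>0 .\tag{1.2}
$$

We measure the decay of $\rho$ by

$$
\theta=\liminf_{R\to\infty}\frac{\log(1/\underline\rho(R))}{\log R}\in[0,\infty],\qquad\underline\rho(R)=\min_{[1,R]}\rho .
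$$

The coefficients allowed in [1] have $\theta=0$. So does $\rho(r)=r$, the endpoint $b=0$ of the prototype family in [1], which the hypothesis there excludes. The function $(1+r)^{-p}\log^{-q}(e+r)$, with $p>0$, has $\theta=p$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the $L^2$ inner product. As in [1], on a time interval $[0,T]$ we set

$$
W_2=\{u\in C(L^2)\cap L^2(H^1):\partial_tu\in L^2((H^1)')\},\qquad X_2=\{\sigma\in C(H^1)\cap L^2(H^2):\partial_t\sigma\in L^2(L^2)\}.
$$

**Definition 1.1.** A *weak-strong solution* is a nonnegative pair $[u,\sigma]\in W_2\times X_2$ that satisfies the problem for $u$ variationally and the problem for $\sigma$ almost everywhere. By Lemma A.2 it exists and is unique up to a maximal time $T_{\max}$. If $T_{\max}<\infty$, its *collapse mass* is

$$
\mathfrak m=\lim_{K\to\infty}\ \limsup_{t\to T_{\max}}\int_{\{u(t)>K\}}u(t).
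$$

The blow-up is *interior* if $u$ stays bounded near $\partial\Omega$ as $t\to T_{\max}$.

The results involve two units of mass, which coincide when $S_c\ge2A_{ox}$:

$$
M_-=\frac{4\pi D_uD_\sigma}{\chi\max\{A_{ox},S_c-A_{ox}\}},\qquad M_+=\frac{4\pi D_uD_\sigma}{\chi(S_c-A_{ox})}\quad(\text{if }S_c>A_{ox}).
$$

**Theorem 1.2 (Global existence and lower bound).** *Assume (1.2).*

1. *If $\theta\le1$, then $T_{\max}=\infty$ for all data and controls. On each $[0,T]$ the solution is bounded in $W_2\times X_2$ independently of the controls.*
2. *If $1<\theta<\infty$ and $T_{\max}<\infty$, then $\mathfrak m\ge\frac12\frac{\theta}{\theta-1}M_-$. If the blow-up is interior, then $\mathfrak m\ge\frac{\theta}{\theta-1}M_-$.*

**Theorem 1.3 (Blow-up under an admissible therapy).** *Assume (1.2), $S_c>A_{ox}$, and $\rho(r)\le C(1+r)^{-\vartheta}$ with $\vartheta>1$. Let $x_0\in\Omega$, $T>0$ and*

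$$
M>\max\Big\{2,\frac{\vartheta}{\vartheta-1}\Big\}M_+ .
$$

*There are positive $u_0,\sigma_0\in C^2(\overline\Omega)$ and a control $\mathsf s$ such that, with $\mathsf c=0$, one has $T_{\max}<T$ and $\|u(t)\|_1<M$ for all $t<T_{\max}$. The density is bounded outside every neighborhood of $x_0$, and $\int_0^{T_{\max}}\|u\|_2^2\,dt=\infty$.*

**Corollary 1.4 (Sharpness).** *Assume (1.2), and let $\rho$ be nonincreasing for large arguments.*

1. *If $S_c>A_{ox}$, all data and controls give global solutions if and only if $\theta\le1$.*
2. *If $S_c\ge2A_{ox}$ and $1<\theta\le2$, then over all data and controls that lead to interior blow-up,*

$$
\inf\mathfrak m=\frac{4\pi D_uD_\sigma}{\chi(S_c-A_{ox})}\cdot\frac{\theta}{\theta-1}.
$$

Indeed, if $1<\vartheta<\theta$, then $\rho(R)=\underline\rho(R)\le R^{-\vartheta}$ for large $R$. Theorem 1.3 therefore applies, and we let $\vartheta\uparrow\theta$.

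For $\theta\le1$, Theorem 1.2 supplies the uniform bound on which the existence of optimal therapies in [1] rests. The control of Theorem 1.3 belongs to the admissible set of [1], so under its hypotheses the control-to-state map can fail to be defined. If $S_c<A_{ox}$, as in the simulations of [1], the maximum principle bounds $\sigma$ and the decay of $\rho$ is irrelevant. We do not determine the exact minimal mass for $\theta>2$, for $A_{ox}<S_c<2A_{ox}$, or at the boundary.

The closest existence results concern the uncontrolled system with damping $u^2/\log^p(e+u)$, where $\log u$ plays the role of $\sigma$. Xiang [3] excluded blow-up for $p<1$. Le [4] treated $p=1$ with an arbitrary coefficient in the parabolic–elliptic case. These correspond to nonintegrable $\rho$. Theorem 1.2 goes beyond integrability, and its proof also gives a mass bound for every $p>1$ (Remark 2.2).

In the other direction, Fuest [5] and Fuest, Lankeit and Mizukami [6] obtained planar radial blow-up when the damping coefficient vanishes like a power of $|x|$. A collision of two bubbles in the undamped parabolic–elliptic system was constructed in [9]. We know of no earlier result identifying a minimal collapse mass that varies with the decay exponent of the damping.

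The value $\theta/(\theta-1)$ has a simple heuristic explanation. Put $\tau=|\log(T-t)|$ and consider a cluster of mass $mM_+$ and squared radius $(T-t)\tau^{-\nu}$. Per unit of $\tau$, it loses mass $\tau^{\nu-\theta}$ by competition and $\tau^{-\nu(m-1)}$ by diffusion. Some $\nu$ makes both losses integrable exactly when $(m-1)(\theta-1)>1$.

The lower bound makes this balance rigorous without locating the cluster. It adapts the logarithmic test functions of Nash and Moser [10, 11] and a form of the logarithmic Hardy–Littlewood–Sobolev inequality [12]. For the example, almost all of a supercritical mass must produce oxygen at the full rate while collapsing only slowly. Rotation makes this possible.

Section 2 proves Theorem 1.2. Section 3 constructs the rotating profile, and Section 4 proves Theorem 1.3. The appendix collects linear estimates and the local theory. We freely use the standard local maximum, Harnack and regularity estimates for linear equations [16].

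Replacing $t$ by $D_ut$ and $\sigma$ by $\chi\sigma/D_u$ preserves $\theta$ and $M_\pm$. We therefore take $D_u=\chi=1$ and write $D,A,S,k$ for $D_\sigma,A_{ox},S_c,k_{ox}$.

## 2. Global Existence and Lower Bound. Proof of Theorem 1.2

Put $a=\max\{A,S-A\}/D=4\pi/M_-$ and

$$
\tilde u=\frac{u\sigma}{k+\sigma},\qquad f=(1-\mathsf s)Su-A\tilde u,\qquad g=\rho(\sigma)u(\alpha-u)-\kappa\mathsf cu\sigma .
$$

Then $g\le\frac12\rho(\sigma)(\alpha^2-u^2)\le C(1+\sigma)$. Integrating both equations and applying Gronwall's lemma gives, for $t<\min\{T,T_{\max}\}$,

$$
\|u(t)\|_1+\|\sigma(t)\|_1+\|f(t)\|_1+\int_0^t\!\!\int_\Omega\rho(\sigma)u^2\le C .\tag{2.1}
$$

Let $P_t$ be the Neumann heat semigroup, $G$ its kernel, and $t_0$ the time in Lemma A.2.

**Proposition 2.1.** *Let $T,K,M,b>0$ and $\vartheta>\max\{1,\theta\}$ satisfy $abM<\vartheta/(\vartheta-1)$. Suppose that, for $t_0\le t<\min\{T,T_{\max}\}$,*

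$$
\int_{\{u(t)>K\}}u(t)\le M,\qquad G(r,x,y)\le\frac br\quad\text{for }r\le\frac1K,\ \ x,y\in\{u(t)>K\}.
$$

*Then $\|u(t)\|_\infty$ is bounded on this interval by a constant independent of the controls.*

*Proof.* Let $L$ be large, and suppose that there is a first time $t_*>t_0$ in the interval with $\|u(t_*)\|_\infty=e^L$. By Lemma A.2, $t_*>2t_0$. All constants below are independent of $L$, $t_*$ and the controls.

***Step 1:** The information given by the damping.*

For $t\ge t_0$,

$$
\sigma(t)=\bar\sigma(t)+\int_0^{t-t_0}e^{-\gamma r}P_{Dr}f(t-r)\,dr,\tag{2.2}
$$

where $\bar\sigma$ is the solution with $f=0$ starting from $\sigma(t_0)$. It is bounded, and $\nabla\bar\sigma$ is bounded for $t\ge3t_0/2$. By (A.1) and (2.1), on $[t_0,t_*]$,

$$
\sigma\le C+C\int_0^T\min\{e^L,1/r\}\,dr\le C_0L .
$$

Since $\vartheta>\theta$, there are arbitrarily large $L$ with $\underline\rho(C_0L)\ge(C_0L)^{-\vartheta}$. We take such an $L$. Then (1.2) gives $\tilde u^2\le CL^\vartheta\rho(\sigma)u^2$ on $[t_0,t_*]$.

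Define

$$
\mu(t)=\frac1{t_*-t},\qquad I=\{t:e^{L/4}\le\mu(t)\le e^{L/2}\},\qquad\langle\varphi\rangle=\frac4L\int_I\varphi\,\mu\,dt .
$$

Thus $\mu'=\mu^2$ and $\langle1\rangle=1$. By (2.1),

$$
\big\langle\mu^{-1}\|\tilde u\|_2^2\big\rangle\le CL^{\vartheta-1}.\tag{2.3}
$$

***Step 2:** Recent and older contributions to the oxygen.*

Write $\sigma=w+z$, where $w$ solves the Neumann problem

$$
\partial_tw-D\Delta w+(\gamma+\mu)w=f,\qquad w(t_0)=0 .
$$

Then $\partial_tz-D\Delta z+(\gamma+\mu)z=\gamma\beta+\mu\sigma\ge0$. Hence $z\ge0$, that is, $w\le\sigma$.

The function $w(t)$ is the integral in (2.2) with the extra factor $(1+\mu(t)r)^{-1}$. So (A.1) gives, on $I$,

$$
\|w\|_2\le C\int_0^\infty\frac{r^{-1/2}\,dr}{1+\mu r}\le C\mu^{-1/2},\qquad\|\nabla z\|_4\le C+C\int_0^\infty\frac{\mu r^{-1/4}\,dr}{1+\mu r}\le C\mu^{1/4}.\tag{2.4}
$$

From $-A\tilde u\le f\le(S-A)\tilde u+Sku/(k+\sigma)$ and $w\le\sigma$ we get $fw\le aD\tilde u|w|+Sku$. Testing by $\mu w$ yields

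$$
\frac{d}{dt}\Big(\frac\mu2\|w\|_2^2\Big)+D\mu\|\nabla w\|_2^2\le aD\mu\,(\tilde u,|w|)+C\mu .
$$

Fix a small $\varepsilon>0$, and let $N=N_{\varepsilon\mu}(\tilde u)$ be as in Lemma A.1. That lemma, (A.1) and (2.4) give $(\tilde u,|w|)\le N\|\nabla w\|_2+C$. Integrating over $I$ and using Young's inequality, we obtain

$$
\langle\|\nabla w\|_2^2\rangle\le a^2\langle N^2\rangle+C .\tag{2.5}
$$

***Step 3:** A logarithmic estimate for the cells.*

For a positive function $h(t)$, set

$$
\ell=\log(1+u/h),\qquad q=\frac u{u+h},\qquad\Phi_h(u)=u-h\ell\in[0,u].
$$

Since $\ell=-\log(1-q)$, we have $q^2\le2(\ell-q)$ and $\ell\le1+(\ell-q)$. Testing the first equation by $q=\Phi_h'(u)$ gives

$$
\frac d{dt}\int_\Omega\Phi_h(u)+h\|\nabla\ell\|_2^2+h'\int_\Omega(\ell-q)\le h\,(\nabla\ell,q\nabla\sigma)+C .\tag{2.6}
$$

Choose $h=\mu/L$, so that $h'=\mu h$, and put $B=\mu\int_\Omega(\ell-q)$. By (2.4),

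$$
\|q\nabla\sigma\|_2\le\|\nabla w\|_2+\|q\|_4\|\nabla z\|_4\le\|\nabla w\|_2+CB^{1/4}.
$$

Integrate (2.6) over $I$, using $\int_Ih\varphi\,dt=\langle\varphi\rangle/4$ and the mass bound:

$$
\langle\|\nabla\ell\|_2^2\rangle+\langle B\rangle\le\big\langle\|\nabla\ell\|_2\big(\|\nabla w\|_2+CB^{1/4}\big)\big\rangle+C .
$$

Young's inequality and (2.5) now give

$$
(1-\varepsilon)\langle\|\nabla\ell\|_2^2\rangle+\langle B\rangle\le a^2\langle N^2\rangle+C_\varepsilon .\tag{2.7}
$$

***Step 4:** A time without concentration.*

Define

$$
\Lambda=\langle(\tilde u,\ell)\rangle,\qquad\mathcal H=\Big\langle\int_\Omega\tilde u\log_+\frac{\tilde u}\mu\Big\rangle,\qquad\mathcal M=\Big\langle\int_{\{\tilde u>\mu\}}\tilde u\Big\rangle .
$$

By (A.1), $P_{1/(\varepsilon\mu)}\ell\le1+C\varepsilon B$. For $L$ large we have $\varepsilon\mu\ge K$ on $I$, so Lemma A.1 gives

$$
(\tilde u,\ell)\le N\|\nabla\ell\|_2+C\varepsilon B+C,\qquad\langle N^2\rangle\le(1+\varepsilon)bM\mathcal H+C_\varepsilon .
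$$

Combining these with (2.7),

$$
\Lambda\le(a+C\varepsilon)\langle N^2\rangle+C_\varepsilon\le(abM+C\varepsilon)\mathcal H+C_\varepsilon .\tag{2.8}
$$

On the other hand, $\ell\ge\log(\tilde u/\mu)+\log L$, so $\Lambda\ge\mathcal H+\mathcal M\log L$. The inequality $\log x\le(\vartheta-1)\log L+xL^{1-\vartheta}$ and (2.3) give $\mathcal H\le(\vartheta-1)\mathcal M\log L+C$. Therefore

$$
\Lambda\ge\frac\vartheta{\vartheta-1}\mathcal H-C .\tag{2.9}
$$

Fix $\varepsilon$ so that $abM+C\varepsilon<\vartheta/(\vartheta-1)$. Then (2.8) and (2.9) bound $\mathcal H$. Hence $\langle N^2\rangle$ and the left side of (2.7) are bounded.

Finally, apply Lemma A.1 to $u$ at the level $\mu$. It gives $N_\mu(u)^2\le C(u,\ell)+C$ and $(u,\ell)\le N_\mu(u)\|\nabla\ell\|_2+C(1+B)$. Thus $(u,\ell)\le C(1+\|\nabla\ell\|_2^2+B)$, whose average is bounded. So there is $t_1\in I$ such that, with $\mu_1=\mu(t_1)$,

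$$
\int_\Omega u(t_1)\log\Big(1+\frac{Lu(t_1)}{\mu_1}\Big)\le C .\tag{2.10}
$$

***Step 5:** The contradiction.*

Since $(t_*-t_1)e^L>1$, there is a first $t_2\in(t_1,t_*)$ with $(t_2-t_1)\|u(t_2)\|_\infty=1$. Put $d=t_2-t_1\le1/\mu_1$.

On $(t_1,t_2]$ we have $\|u(t)\|_p\le C(t-t_1)^{1/p-1}$. Use this in (2.2) for $r<(t-t_1)/2$, and use (2.1) for larger $r$. We obtain

$$
\|\nabla\sigma(t)\|_p\le C(t-t_1)^{1/p-1/2},\qquad p=4,\infty .\tag{2.11}
$$

Now take the constant level $h=\mu_1/\sqrt L$. We have $\Phi_h(u)\le u\min\{1,u/h\}$ and, by concavity,

$$
\min\{1,x/\sqrt L\}\le\frac{\log(1+x)}{\log(1+\sqrt L)} .
$$

Thus (2.10) gives $\int\Phi_h(u(t_1))\le C/\log L$. Since $\|q\|_4^4\le C/h$, (2.6) and (2.11) give

$$
\frac d{dt}\int_\Omega\Phi_h(u)\le Ch^{1/2}(t-t_1)^{-1/2}+C .
$$

As $hd\le L^{-1/2}$, it follows that $\int\Phi_h(u)\le C/\log L$ throughout $[t_1,t_2]$.

Note that $u\le2\Phi_h(u)+2h$ and $g\le CL$. For $\eta\in(0,\frac12)$, apply the variation-of-constants formula for $u$ on $[t_2-\eta d,t_2]$. By (A.1) and (2.11),

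$$
1=d\,\|u(t_2)\|_\infty\le2hd+\frac C{\eta\log L}+C\sqrt\eta+CLd^2 .
$$

This is false if we first take $\eta$ small and then $L$ large. For such an $L$, therefore, $\|u(t)\|_\infty<e^L$ on the whole interval. ∎

*Proof of Theorem 1.2.* If $\theta\le1$, take $K=1$, take $M$ from (2.1) and $b$ from (A.1), and choose $\vartheta>1$ close to $1$. Proposition 2.1 and Lemma A.2 give the first assertion.

Let $1<\theta<\infty$ and $T_{\max}<\infty$. For $K$ large, the displayed hypotheses of the proposition hold with any $M>\mathfrak m$ and, by (A.2), any $b>1/(2\pi)$. For interior blow-up they hold with any $b>1/(4\pi)$. Since $u$ is unbounded, $abM\ge\vartheta/(\vartheta-1)$ for all such $M,b$ and all $\vartheta>\theta$. This proves the second assertion. ∎

**Remark 2.2.** The reaction term enters only through $g\le C(1+\sigma)$, the mass bound and (2.3). Consider the uncontrolled equation $\partial_t\sigma=\Delta\sigma-\sigma+u$ and the source $g=c_1u-c_2u^2/\log^p(e+u)$, with $c_2>0$ and $p>1$. The three properties hold with $\tilde u=u$ and $\vartheta=p$. Every finite-time blow-up of that system therefore has $\mathfrak m\ge2\pi p/(p-1)$.

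## 3. A Rotating Profile

Let $\mathcal R_\phi$ be the rotation by the angle $\phi$, let $y^\perp=(-y_2,y_1)$, and let $e^{t\Delta}$ be the heat semigroup of $\mathbb R^2$. For $\psi\in C_c^\infty(\mathbb R^2)$ put $\psi_\delta=\delta^{-2}\psi(\cdot/\delta)$. Then

$$
|\nabla^je^{Ds\Delta}\psi_\delta(z)|\le C_{j,\psi}\,(|z|^2+s+\delta^2)^{-1-j/2}.\tag{3.1}
$$

Given $\omega>0$ and $0\le F\in C_c^\infty(\mathbb R^2)$, define

$$
\nabla V=D\int_0^\infty\nabla e^{Ds\Delta}(F\circ\mathcal R_{\omega s})\,ds,\qquad\mathbf b=\nabla V-\omega y^\perp .\tag{3.2}
$$

Thus $V$ is the oxygen field of the source $DF$ rotating with angular speed $\omega$, and $\mathbf b$ is the drift in the rotating frame. Comparing $F$ with a point mass at the origin gives

$$
y\cdot\mathbf b(y)=-\frac1{2\pi}\int F+O(1/|y|)\qquad(|y|\to\infty),\tag{3.3}
$$

uniformly in $\omega$ and in $F$ of bounded mass and support. If $\int F>4\pi$, Lemma A.3 provides a unique probability density $W$ with $\nabla\cdot(\nabla W-W\mathbf b)=0$.

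**Proposition 3.1.** *If $2<m_-<m_+$, there are $\omega$ and $F$ such that $\int F>4\pi m_-$ and $F\le4\pi m_+W$.*

*Proof.* Choose an integer $n\ge1$ and $m_1\in(0,2)$ with $m_-<2n+m_1<m_+$.

***Step 1:** The bubbles and the cloud.*

Suppose that $V_*$ is radial and $-\Delta V_*=\Sigma+e^{V_*}$, where $\Sigma\ge0$ and the right side has finite mass greater than $4\pi$. For a radial cutoff $0\le\zeta\le1$, let $V_\zeta$ be the radial solution of

$$
-\Delta V_\zeta=\Sigma+\zeta e^{V_*},\qquad V_\zeta(0)=V_*(0).
$$

Radial integration shows that $V_\zeta$ decreases to $V_*$ as $\zeta\uparrow1$ almost everywhere. Hence $\zeta e^{V_*}\le e^{V_\zeta}$, and the integrals of both sides tend to $\int e^{V_*}$.

First take $\Sigma=0$ and $e^{V_*}=8(1+|y|^2)^{-2}$. After a dilation we obtain a radial $0\le F_0\in C_c^\infty(B_1)$ with $-\Delta V_0=F_0\le e^{V_0}$. Both $\int F_0$ and $M_0=\int e^{V_0}$ are as close to $8\pi$ as we wish.

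Next let $\Sigma$ be the uniform measure of mass $|\Sigma|=n\int F_0$ on the unit circle. Take $e^{V_*}=8\iota(1+\iota|y|^2)^{-2}$ in $B_1$, with $\iota>0$, and continue $V_*$ by the radial equation. Outside $B_1$ we have $e^{V_*(y)}\le e^{V_*(1)}|y|^{-|\Sigma|/2\pi}$. So $\int e^{V_*}$ is continuous in $\iota$, tends to $0$ as $\iota\to0$, and exceeds $8\pi\iota/(1+\iota)$. It therefore equals $4\pi m_1$ for some $\iota$.

A cutoff vanishing near the circle now gives a radial $0\le F_1\in C_c^\infty$ with $-\Delta V_1=\Sigma+F_1$ and $F_1\le e^{V_1}$. Put $M_1=\int e^{V_1}$. We fix the cutoffs so that

$$
n\int F_0+\int F_1>4\pi m_-,\qquad M_*:=nM_0+M_1<4\pi m_+ .
$$

Let $\xi_1,\dots,\xi_n$ be the $n$-th roots of unity. For large $\omega$ and $0<\delta\le1/\omega$, set

$$
F=F_1+\sum_{j=1}^n(F_0)_\delta(\cdot-\xi_j),\qquad\mathcal D_j=B(\xi_j,2/\omega).
$$

By uniqueness, $W$ has $n$-fold rotational symmetry. Constants below are independent of $\omega$ and $\delta$.

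***Step 2:** Estimates for the drift.*

Put $\mathcal K(\cdot,s)=D\nabla e^{Ds\Delta}(F_0)_\delta$. The bubble at $\xi$ contributes $\int_0^\infty\mathcal K(y-\mathcal R_{-\omega s}\xi,s)\,ds$ to $\nabla V(y)$. If it did not move, it would contribute $\delta^{-1}(\nabla V_0)((y-\xi)/\delta)$.

For $s\le\omega^{-2}$ the center moves by at most $\omega s\le\sqrt s$. By (3.1), this changes the integrand by at most $C\omega s(|y-\xi|^2+s+\delta^2)^{-2}$. The times $s\ge\omega^{-2}$ contribute $O(\omega)$ to either integral, and $O(\omega^2)$ to its gradient. It follows that $|\nabla V(y)|\le C\omega+C\sum_j|y-\xi_j|^{-1}$, and that

$$
\big|\mathbf b(\xi_j+z)-\delta^{-1}(\nabla V_0)(z/\delta)\big|\le C\omega\log\Big(2+\frac1{\omega(|z|+\delta)}\Big)\quad\text{for }|z|\le\frac3\omega,\tag{3.4}
$$

$$
|\mathbf b(\xi_j+z)|\le C\omega,\quad|\nabla\mathbf b(\xi_j+z)|\le C\omega^2\quad\text{for }\frac1\omega\le|z|\le\frac3\omega .\tag{3.5}
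$$

We also claim that

$$
\int_{B_3\setminus\bigcup\mathcal D_j}|\nabla V|^2\le C .\tag{3.6}
$$

The cloud and the times $s\ge1$ give bounded contributions. The times $s\le\omega^{-2}$ give $O(\omega^{-2}|y-\xi|^{-3})$, which is bounded in $L^2$ outside the discs.

For $s'\le s$, the $L^2(\mathbb R^2)$ product of the integrands at $s$ and $s'$ is $-D^2\Delta e^{D(s+s')\Delta}(F_0*F_0)_\delta$, evaluated at the difference of the centers. By (3.1), the squared norm of the remaining part is at most

$$
C\int_{\omega^{-2}}^1\int_0^s\frac{dt\,ds}{(s+|1-e^{i\omega t}|^2)^2}\le C\int_{\omega^{-2}}^1\Big(\frac1\omega+s\Big)s^{-3/2}\,ds\le C .
$$

This proves (3.6).

Finally, averaging over the fast rotation and using dominated convergence in (3.2),

$$
\nabla V\to\nabla V_1\quad\text{locally uniformly off the unit circle, as }\omega\to\infty .\tag{3.7}
$$

***Step 3:** Estimates for $W$.*

The flux of $\nabla W-W\mathbf b$ through every circle vanishes. If $\mathcal A(r)$ is the mean of $W$ on the circle of radius $r$ about a given point, then

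$$
\min\mathbf b\cdot\mathbf n\le(\log\mathcal A)'(r)\le\max\mathbf b\cdot\mathbf n,\tag{3.8}
$$

with the extrema taken on that circle. For circles about the origin, (3.3) shows that $r^3\mathcal A(r)$ decreases beyond a fixed radius. Hence

$$
\int_{|y|>R}W\le C/R .\tag{3.9}
$$

For circles about $\xi_j$, (3.4) shows that $\mathcal A(r)e^{-V_0(r/\delta)}$ varies by a bounded factor on $(0,2/\omega]$. Since $\int W=1$,

$$
\mathcal A(r)\le C\delta^{-2}e^{V_0(r/\delta)}\qquad(0<r\le2/\omega).\tag{3.10}
$$

The function $\ell=\log W$ satisfies

$$
\nabla\cdot(\nabla\ell-\nabla V+\omega\ell y^\perp)+\nabla\ell\cdot(\nabla\ell-\nabla V)=0 .
$$

Multiply by $\zeta^2$, where $\zeta\in C_c^\infty(B_3)$ is radial and equals $1$ on $B_2$, and integrate outside the discs $\mathcal D_j$. The term containing $\omega$ contributes only on $\partial\mathcal D_j$, because $y^\perp\cdot\nabla\zeta=0$.

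By (3.5), Harnack's inequality and the gradient estimate, $|\nabla\ell|+|\nabla V|\le C\omega$ on $\partial\mathcal D_j$. In particular $\ell$ has bounded oscillation there. These circles have length $4\pi/\omega$ and $\int_{\partial\mathcal D_j}y^\perp\cdot\mathbf n=0$, so all boundary terms are bounded. Young's inequality and (3.6) give

$$
\int_{B_2\setminus\bigcup\mathcal D_j}|\nabla\ell|^2\le C .
$$

Replace $\ell$ in each disc by a $C\omega$-Lipschitz extension of its boundary values, and call the result $\hat\ell$. Its mean on $B_{1/2}$ is bounded above by Jensen's inequality. Trudinger's inequality then gives

$$
\|\nabla\hat\ell\|_{L^2(B_2)}+\|e^{\hat\ell}\|_{L^2(B_2)}\le C .\tag{3.11}
$$

***Step 4:** The choice of $\delta$.*

Fix $\omega$. The mass $\int_{\mathcal D_1}W$ is continuous in $\delta$, by elliptic compactness, (3.9) and uniqueness.

As $\delta\to0$, (3.10) gives $\mathcal A(2/\omega)\to0$, because $\int F_0>4\pi$. Harnack's inequality and (3.9) then show that the mass outside the discs tends to zero. Thus $\int_{\mathcal D_1}W\to1/n>M_0/M_*$.

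If instead $\omega\delta\ge\eta>0$, then (3.4) and Harnack's inequality give $W\le C_\eta e^{\hat\ell}$ on $\mathcal D_1$. By (3.11), $\int_{\mathcal D_1}W\le C_\eta/\omega$.

For every large $\omega$ we can therefore choose $\delta=\delta(\omega)$ with

$$
\int_{\mathcal D_j}W=M_0/M_*\qquad(1\le j\le n),
$$

and necessarily $\omega\delta\to0$ as $\omega\to\infty$.

***Step 5:** The limit $\omega\to\infty$.*

By (3.4), $\delta\mathbf b(\xi_j+\delta z)\to\nabla V_0(z)$ locally uniformly. So the functions $\delta^2W(\xi_j+\delta z)$ are locally compact, and every limit is stationary for the drift $\nabla V_0$. By (3.10) the limit has mass $M_0/M_*$. Lemma A.3 gives

$$
M_*\delta^2W(\xi_j+\delta z)\to e^{V_0(z)}\quad\text{locally uniformly}.\tag{3.12}
$$

The function $W(\mathcal R_{-\omega s}y)$ has mass one and solves a parabolic equation whose drift is locally bounded off the unit circle, by (3.7). It is therefore locally bounded and equicontinuous there, in $(y,s)$. Its period $2\pi/\omega$ tends to zero, so every subsequential limit of $W$ is radial. By (3.7) and (3.8), the limit is $c_{\rm in}e^{V_1}$ inside the circle and $c_{\rm out}e^{V_1}$ outside.

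If one of these constants is zero, the gradient bound in (3.11) and Poincaré's inequality force both to be zero. Otherwise $\hat\ell$ converges weakly in $H^1(B_2)$, and its limit cannot jump across the circle. In both cases $c_{\rm in}=c_{\rm out}$.

By (3.9) and (3.11), the mass outside the discs neither escapes nor concentrates. It equals $M_1/M_*$, so

$$
M_*W\to e^{V_1}\quad\text{locally uniformly off the unit circle}.\tag{3.13}
$$

The pieces of $F$ have disjoint supports. Hence (3.12), (3.13) and $F_i\le e^{V_i}$ give $F\le(1+o(1))M_*W$. Since $M_*<4\pi m_+$, any sufficiently large $\omega$ works. ∎

## 4. Blow-up under an Admissible Therapy. Proof of Theorem 1.3

We prescribe the net oxygen source, solve for $\sigma$ and $u$, and then recover the control.

*Proof.* Take $x_0=0$. Choose

$$
\max\Big\{2,\frac\vartheta{\vartheta-1}\Big\}<m_-<m_+,\qquad m_+M_+<M'<M''<M .
$$

Fix $\omega,F,V,W$ from Proposition 3.1 and write $\int F=4\pi m$. Since $(m-1)(\vartheta-1)>1$, there are $p\in(2,2m)$ and $\nu$ with

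$$
\frac2{p-2}<\nu<\vartheta-1 .\tag{4.1}
$$

For $0\le t<T$ define

$$
\tau=\log\frac1{T-t},\qquad\lambda^2=(T-t)\tau^{-\nu},\qquad\phi(t)=\omega\int_0^t\lambda^{-2},\qquad f=D\lambda^{-2}F(\mathcal R_{-\phi}x/\lambda).
$$

We may decrease $T$ so that $\tau>1$, and so that $B_{\sqrt T}$ and the support of $f$ lie in a compact subset of $\Omega$.

***Step 1:** The oxygen.*

Let $\sigma(t)=\beta+\int_0^te^{-\gamma r}P_{Dr}f(t-r)\,dr$. Replacing $P_{Dr}$ by $e^{Dr\Delta}$ changes $\sigma$ by a function bounded in $C^1(\overline\Omega)$ (see the appendix). Since $\lambda$ decreases, (3.1) gives the first of the bounds

$$
|\nabla\sigma|\le\frac C{|x|+\lambda},\qquad\sigma\ge\frac\tau C\quad\text{for }|x|\le\sqrt{T-t}.\tag{4.2}
$$

The second follows from $\sigma\ge\beta$ and from $e^{Dr\Delta}f(t-r)(x)\ge1/(Cr)$ for $T-t\le r\le t$.

Suppose that $t\to T$ and $d=|x|+\lambda(t)=o(\sqrt{T-t})$. Then $\lambda(t-d^2s)/\lambda(t)\to1$ locally uniformly in $s$. Substitute $r=d^2s$ in the integral for $d\,\nabla\sigma$. By (3.1), the integrand is dominated by $C(1+s)^{-3/2}$. When $|x|/\lambda$ stays bounded, we obtain

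$$
\lambda\,\mathcal R_{-\phi}\nabla\sigma(\lambda\mathcal R_\phi y,t)\to\nabla V(y)\quad\text{locally uniformly in }y .\tag{4.3}
$$

When $|x|/\lambda\to\infty$, the rescaled source tends to a point mass $4\pi mD$, so $x\cdot\nabla\sigma\to-2m$. Consequently there is $\eta\in(0,1)$ such that, for $t$ near $T$,

$$
x\cdot\nabla\sigma\le-p-\eta^2\qquad\text{if }\lambda/\eta\le|x|\le\eta\sqrt{T-t}.\tag{4.4}
$$

***Step 2:** The cells.*

Fix a probability density $\psi\in C_c^\infty(B_1)$. For $t_1$ near $T$, solve the first equation of (1.1) with this $\sigma$, with $\mathsf c=0$, and with $u(t_1)=M''\psi_{\lambda(t_1)}$.

Since $\rho$ is bounded, the reaction is at most $C\min\{1,u\}$. The solution is therefore classical and positive on $(t_1,T)$, and $\|u(t)\|_1\le M''+C(T-t_1)<M$. Apply the local maximum estimate on backward cylinders of radius $(|x|+\lambda(t))/4$, cut off at time $t_1$. By (4.2) and the mass bound,

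$$
u(x,t)\le C(|x|+\lambda(t))^{-2},\tag{4.5}
$$

with $C$ independent of $t_1$.

***Step 3:** The mass remains in the core.*

We claim that, if $t_1$ is close enough to $T$, then for every $K\ge1$,

$$
\liminf_{t\to T}\int_{|x|<K\lambda(t)}u(t)\ge M'-CK^{2-p}.\tag{4.6}
$$

Take $t_2$ so close to $T$ that $K\lambda(t_2)\le\eta\sqrt{T-t_2}$ and $2(T-t_2)\le T-t_1$. On $[t_1,t_2]$ set

$$
R^2=K^2\lambda(t_2)^2+\eta^2(t_2-t),\qquad Q=(|x|/R)^p,\qquad\Psi=(1-Q)_+^2 .
$$

Then $R\le\eta\sqrt{T-t}$, and

$$
(\partial_t+\Delta+\nabla\sigma\cdot\nabla)Q=\frac{p|x|^{p-2}}{R^p}\Big(p+x\cdot\nabla\sigma+\frac{\eta^2|x|^2}{2R^2}\Big).
$$

On the support of $\Psi$, this is nonpositive for $|x|\ge\lambda/\eta$, by (4.4). For smaller $|x|$ it is at most $C\lambda^{p-2}R^{-p}$. Also $\rho(\sigma)u\le C\tau^{-\vartheta}\lambda^{-2}$ on that support, by (4.2) and (4.5). Since $\Psi$ is a convex nonincreasing function of $Q$,

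$$
\frac d{dt}\int_\Omega u\Psi\ge-C\lambda^{p-2}R^{-p}-C\tau^{-\vartheta}\lambda^{-2}.
$$

Where $T-t\ge2(T-t_2)$ we have $R^2\ge\eta^2(T-t)/2$. On the rest of the interval $\lambda\le C\lambda(t_2)$, and the integral of $\lambda^{p-2}R^{-p}$ is at most $CK^{2-p}$. Using $dt=(T-t)\,d\tau$, we obtain

$$
\int_{|x|<K\lambda(t_2)}u(t_2)\ge M''-C\tau(t_1)^{-\nu p/2}-C\int_{\tau(t_1)}^\infty\big(\tau^{-\nu(p-2)/2}+\tau^{\nu-\vartheta}\big)d\tau-CK^{2-p}.
$$

The integral converges by (4.1). Choosing $t_1$ close to $T$ proves (4.6).

***Step 4:** The shape of the core.*

Given $t_n\to T$, put $\lambda_n=\lambda(t_n)$ and

$$
U_n(y,s)=\lambda_n^2\,u\big(\lambda_n\mathcal R_{\phi(t_n)+\omega s}\,y,\ t_n+\lambda_n^2s\big),\qquad s\le0 .
$$

By (4.2) and (4.5), these functions are bounded and locally equicontinuous, and their reaction terms tend to zero locally uniformly. By (4.3), a subsequence converges locally uniformly to a bounded solution $U\ge0$ of

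$$
\partial_sU=\nabla\cdot(\nabla U-U\mathbf b)\quad\text{on }\mathbb R^2\times(-\infty,0].
$$

By (4.6), $\int_{B_K}U(s)\ge M'-CK^{2-p}$ for every $s$.

Let $\mathcal T_s$ be the semigroup of Lemma A.3. The comparison principle on large discs gives $U(0)\ge\mathcal T_s(U(-s)\mathbf 1_{B_K})$ for $s>0$. By the Hölder estimate, the functions $U(-s)\mathbf 1_{B_K}$ form a precompact set in $L^1$, so the convergence in Lemma A.3 is uniform on them. Letting $s\to\infty$ and then $K\to\infty$ yields $U(0)\ge M'W$.

The sequence $t_n$ was arbitrary. Hence, as $t\to T$,

$$
\lambda^2u(\lambda\mathcal R_\phi y,t)\ge M'W(y)-o(1)\quad\text{uniformly on }\operatorname{supp}F .\tag{4.7}
$$

***Step 5:** The control.*

We have $DF\le4\pi m_+DW=(S-A)m_+M_+W$ and $m_+M_+<M'$. By (4.7), there is $t_3\in(t_1,T)$ such that $0\le f<(S-A)u$ on $\overline\Omega\times[t_3,T)$. Define

$$
\mathsf s=1-\frac1S\Big(\frac{A\sigma}{k+\sigma}+\frac fu\Big)\quad\text{on }[t_3,T),
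$$

and put $\mathsf s=0$ afterwards. Then $0\le\mathsf s\le1$, and $[u,\sigma]$ solves (1.1) on $[t_3,T)$.

Take $t_3$ as the initial time. By (4.5), $u$ is bounded away from the origin. By (4.7), $\|u(t)\|_2^2\ge\lambda^{-2}/C$, which is not integrable up to $T$. So $T_{\max}=T-t_3$. ∎

## A. Appendix

On bounded time intervals the Neumann heat kernel is symmetric and satisfies the classical bounds

$$
|\nabla_x^jG(t,x,y)|\le Ct^{-1-j/2}e^{-|x-y|^2/(Ct)},\qquad j=0,1
$$

(see [13]). Hence, for $1\le p\le q\le\infty$,

$$
\|P_t\|_{p\to q}+t^{1/2}\|\nabla P_t\|_{p\to q}+t^{1/2}\|P_t\nabla\cdot\|_{p\to q}\le Ct^{1/q-1/p}.\tag{A.1}
$$

Let $y$ range over a compact set $E\subset\Omega$. The difference between $G(\cdot,\cdot,y)$ and the free kernel solves the heat equation with zero initial datum and smooth Neumann data that vanish to all orders at $t=0$. It is therefore bounded in $C^1(\overline\Omega)$. This gives the first of the bounds

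$$
\limsup_{t\to0}\ \sup_{x\in\Omega,\,y\in E}tG\le\frac1{4\pi},\qquad\limsup_{t\to0}\ \sup_{x,y\in\Omega}tG\le\frac1{2\pi}.\tag{A.2}
$$

For the second, the maximum of $G(t,\cdot,\cdot)$ is attained on the diagonal. If $t_n\to0$ and $y_n\in\overline\Omega$, a subsequence of $t_nG(t_nt,y_n+\sqrt{t_n}\,x,y_n)$ converges locally uniformly to a solution of the Neumann heat equation on a plane or half-plane. The limit has mass one and a Gaussian bound. It is therefore the heat kernel of that domain, which is at most $1/(2\pi t)$.

**Lemma A.1.** *For $0\le\varphi\in L^\infty(\Omega)$ and $\mu>0$, let $N_\mu(\varphi)^2=\int_0^{1/\mu}(\varphi,P_r\varphi)\,dr$. For every $\psi\in H^1(\Omega)$,*

$$
(\varphi,\psi)\le N_\mu(\varphi)\|\nabla\psi\|_2+(\varphi,P_{1/\mu}\psi).
$$

*Suppose also that $\int_{\{\varphi>\mu\}}\varphi\le M$, and that $G(r,x,y)\le b/r$ for $r\le1/\mu$ and $x,y\in\{\varphi>\mu\}$. Then, for every $\varepsilon>0$,*

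$$
N_\mu(\varphi)^2\le(1+\varepsilon)bM\int_\Omega\varphi\log_+(\varphi/\mu)+(1+\varepsilon^{-1})\|\varphi\|_1 .
$$

*Proof.* For the first inequality, expand in Neumann eigenfunctions and use Cauchy–Schwarz together with $(1-e^{-x/\mu})^2/x\le\int_0^{1/\mu}e^{-rx}dr$.

For the second, split $\varphi$ into its restrictions to $\{\varphi>1/r\}$ and $\{\varphi\le1/r\}$. Since $P_r$ is a positive semidefinite contraction of $L^2$,

$$
(\varphi,P_r\varphi)\le(1+\varepsilon)\frac{bM}r\int_{\{\varphi>1/r\}}\varphi+(1+\varepsilon^{-1})\int_{\{\varphi\le1/r\}}\varphi^2 .
$$

Integrate over $0<r<1/\mu$ and apply Fubini's theorem. ∎

**Lemma A.2.** *Under (1.2), problem (1.1) has a unique maximal weak-strong solution. It is continuous for $t>0$ with values in $C(\overline\Omega)\times W^{1,4}$. If $T_{\max}<\infty$, then $\|u(t)\|_\infty$ is unbounded as $t\to T_{\max}$.*

*There is $t_0>0$ such that $T_{\max}>2t_0$ and the solution is bounded in $W_2\times X_2$ on $[0,2t_0]$ and in $L^\infty\times W^{1,4}$ on $[t_0,2t_0]$. On any $[0,T]$, a bound for $u$ in $L^2(L^2)$ gives a bound in $W_2\times X_2$. The time $t_0$ and these bounds are independent of the controls.*

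*Proof.* For data in $C(\overline\Omega)\times W^{1,4}$, (A.1) makes the variation-of-constants map a contraction for a time depending only on the norms of the data. Nonnegativity follows by testing with negative parts. A bound for $\|u\|_\infty$ bounds $\sigma$ in $W^{1,4}$, which gives the continuation criterion.

Now approximate general data by smooth nonnegative data. A bound for $u$ in $L^2(L^2)$ bounds $\sigma$ in $X_2$, and hence $\nabla\sigma$ in $L^4(L^4)$. Testing by $u$ and using Ladyzhenskaya's inequality then gives

$$
\frac d{dt}\|u\|_2^2+\|\nabla u\|_2^2\le C(1+\|\nabla\sigma\|_4^4)\|u\|_2^2+C .
$$

Together with the equation, this bounds $u$ in $W_2$. In particular, $\|u(t)\|_2\le C$ as long as $t\le1$ and $\int_0^t\|u\|_2^2\le1$. These conditions therefore persist for a uniform time.

Away from $t=0$, (A.1) and $g\le C(1+\sigma)$ successively bound $\sigma$ in $W^{1,12}$, $u$ in $L^4$, and $u$ in $L^\infty$. Hölder bounds follow.

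Finally, [1, Theorem 2.1] bounds the $W_2\times X_2$ distance of two solutions with the same controls by the $L^2\times H^1$ distance of their data, with a constant depending on their $W_2\times X_2$ norms. Its proof uses only the Lipschitz continuity of $\rho$. It gives convergence of the approximations and uniqueness. ∎

The last lemma is the classical ergodic theorem for nondegenerate diffusions, applied with the Lyapunov function $|y|^2$. See [14, Chapter 4] and [15, Chapters 2–5].

**Lemma A.3.** *Let $\mathbf b$ be a smooth vector field on $\mathbb R^2$ with $\limsup_{|y|\to\infty}y\cdot\mathbf b<-2$. There is a unique probability density $W$ with $\nabla\cdot(\nabla W-W\mathbf b)=0$, and it is smooth and positive. Let $\mathcal T_s$ be the $L^1$ contraction semigroup of $\partial_sU=\nabla\cdot(\nabla U-U\mathbf b)$ obtained as the limit of Dirichlet problems on large discs. Then $\mathcal T_s\varphi\to(\int\varphi)W$ in $L^1$ as $s\to\infty$, for every $\varphi\in L^1(\mathbb R^2)$.*
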